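\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PP}{\ensuremath{\mathsf{P}}}
\newcommand{\DTIME}{\ensuremath{\mathsf{DTIME}}}
\newcommand{\cf}{\chi_{\mathrm{CF}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Saving colours in conflict-free, linearly-ordered,\\ and nonmonochromatic hypergraph colourings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hypergraph on $n$ vertices can always be coloured with $n$ colours. We ask how many of these colours an efficient algorithm can save when a colouring with very few colours is promised to exist.

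Our main result is that, for conflict-free colourings, it can save almost none. For every sufficiently large even constant $r$ and every constant $\eps>0$, it is \NP-hard to find a conflict-free colouring with $(1-\eps)n$ colours of an $r$-uniform hypergraph that has one with $(\log n)^{O(1/r)}$ colours. For odd $r$, where $\lceil n/2\rceil$ colours always suffice, the same holds with $(1-\eps)n/2$ colours. Both statements extend to every $r\geq4$ if the promise is weakened to $2^{(\log n)^\gamma}$ colours, for any constant $0<\gamma<1$, or if quasi-polynomial reductions are allowed. Consequently, for every $\delta>0$, the conflict-free chromatic number is \NP-hard to approximate within $n/(\log n)^\delta$.

For a constant number of promised colours we obtain a conditional result. Saving just $n^\eps$ colours on $4$-uniform hypergraphs in polynomial time, under every constant promise, would give a randomised polynomial-time algorithm that colours $3$-colourable graphs with $O(n^\delta)$ colours, for every $\delta>0$.

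In contrast, given a hypergraph that has a linearly-ordered colouring with $O(\log n/\log\log n)$ colours, we find one with $\eps n$ colours in polynomial time. The analogue for nonmonochromatic colourings is folklore. Thus conflict-free colouring, which lies between these two notions, is in this sense harder than both.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Graph colouring}
In approximate graph colouring, we are given an $n$-vertex graph that is promised to be $k$-colourable, and we must colour it with $\ell$ colours. Recent preprints show that this is \NP-hard for all constants $3\leq k\leq\ell$~\cite{FMW26,OAI26}. At the other end of the scale, it is \NP-hard for $k=n^\eps$ and $\ell=n^{1-\eps}$~\cite{FK98,Zuc07}. Unless \NP{} has randomised quasi-polynomial algorithms, the chromatic number cannot even be approximated within $n/2^{(\log n)^{3/4+\eps}}$~\cite{KP06}.

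The promise is nevertheless always worth something. A $k$-colourable graph with at least $ks$ vertices has an independent set of size $s$, which for constant $s$ can be found by exhaustive search. Removing such sets one at a time gives a colouring with at most $n/s+ks$ colours. So whenever $k=o(n)$, we can save $99\%$ of the $n$ colours used by the trivial colouring. Refinements of this argument approximate the chromatic number within $O(n(\log\log n)^2/\log^3n)$~\cite{Hal93}.

\medskip
Nakajima, Verwimp, Wrochna, and \v{Z}ivn\'y~\cite{NVWZ25} compared three ways of extending graph colouring to hypergraphs. A vertex colouring is \emph{nonmonochromatic} (NAE) if every edge receives at least two colours, \emph{conflict-free} (CF) if in every edge some colour occurs exactly once, and \emph{linearly-ordered} (LO) if in every edge the largest colour occurs exactly once. Thus LO implies CF, and CF implies NAE. For us an edge is a set of at least two vertices, so giving each vertex its own colour is valid in all three senses. A hypergraph is \emph{$r$-uniform} if all its edges have size $r$.

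For constant numbers of colours, the results of~\cite{NVWZ25} show that the three notions behave alike: for $r\geq4$ and $3\leq k\leq\ell$, each of the three $k$ vs.\ $\ell$ problems is \NP-hard. We look at the opposite extreme, and ask:
\begin{quote}
\emph{If a colouring with very few colours is promised, can we at least save a constant fraction of the colours used by the trivial colouring?}
\end{quote}
To our knowledge this question has not been considered for CF or LO colourings. It turns out to single out the middle notion of the three.

\paragraph{Nonmonochromatic colourings}
Dinur, Regev, and Smyth~\cite{DRS05} proved \NP-hardness for all constants $2\leq k\leq\ell$ and $r\geq3$. Hardness with constant $k$ is also known for some growing values $\ell=n^{o(1)}$; see e.g.~\cite{KS17,BKR26}. The answer to our question is positive and is folklore: the argument for graphs applies unchanged, with edge-free sets in place of independent sets. Krivelevich and Sudakov~\cite{KS03} approximate the NAE chromatic number of $r$-uniform hypergraphs within $O(n(\log\log n/\log n)^2)$.

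\paragraph{Conflict-free colourings}
These colourings were introduced by Even, Lotker, Ron, and Smorodinsky~\cite{ELRS03}. We write $\cf(H)$ for the least number of colours in a CF colouring of $H$. It was shown in~\cite{NVWZ25} that, for each $r\geq3$, approximating $\cf$ on $r$-uniform hypergraphs within any constant factor is \NP-hard. For unrestricted hypergraphs the lower bounds for graphs apply, and Gargano and Rescigno~\cite{GR15} proved polynomial inapproximability for hypergraphs of open neighbourhoods.

For $r\leq3$, CF and NAE colourings coincide, so colours can be saved. For odd $r$, half of the colours can be saved without any promise: if every colour class has size at most two, then every edge of odd size has a colour that occurs exactly once. Put $\tau_r=1$ for even $r$ and $\tau_r=1/2$ for odd $r$, so that every $r$-uniform hypergraph satisfies $\cf(H)\leq\lceil\tau_rn\rceil$. We show that for $r\geq4$ efficient algorithms cannot improve the constant $\tau_r$.

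\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $r_0$ such that the following holds for all constants $r\geq4$ and $\eps,\gamma\in(0,1)$. Given an $r$-uniform hypergraph $H$ on $n$ vertices, the problem of distinguishing
\[
\cf(H)\leq k\qquad\text{from}\qquad \cf(H)>(1-\eps)\tau_r n
\]
\begin{enumerate}[label=(\roman*)]
\item is \NP-hard for $k=(\log n)^{C/r}$, provided that $r\geq r_0$;
\item is \NP-hard for $k=2^{(\log n)^\gamma}$;
\item is not in \PP{} for $k=(\log n)^{C/r}$, unless $\NP\subseteq\DTIME(N^{O(\log\log N)})$.
\end{enumerate}
\end{theorem}

Since colourings can be checked efficiently, the search problem is at least as hard. The theorem also gives inapproximability factors beyond those known for graphs.

\begin{corollary}\label{cor:approx}
For every $\delta>0$ and every sufficiently large constant $r$, it is \NP-hard to approximate $\cf$ on $r$-uniform hypergraphs within $n/(\log n)^\delta$. For all constants $r\geq4$ and $\gamma\in(0,1)$, it is \NP-hard to do so within $n/2^{(\log n)^\gamma}$.
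\end{corollary}

In view of the algorithms in~\cite{Hal93,KS03}, $\cf$ is therefore strictly harder to approximate than the chromatic number of graphs and the NAE chromatic number of uniform hypergraphs, unless $\PP=\NP$. If the edges may grow slowly, the promise can be strengthened further.

\begin{theorem}\label{thm:growing}
Let $\eps\in(0,1)$ be a constant. Given a hypergraph $H$ with $n$ vertices and edges of size $O(\log\log n)$, distinguishing $\cf(H)=O(\log\log n)$ from $\cf(H)>(1-\eps)n$ is not in \PP, unless $\NP\subseteq\DTIME(N^{O((\log\log N)^4)})$.
\end{theorem}

We do not know whether Theorem~\ref{thm:main} holds for constant $k$. However, we show that far smaller savings for constant $k$ would already be a breakthrough in graph colouring.

\begin{theorem}\label{thm:constant}
For all constants $c\geq3$ and $\eps,\delta\in(0,1)$ there is a constant $k$ with the following property. Suppose that some polynomial-time algorithm finds a CF colouring with at most $n-n^\eps$ colours of every sufficiently large $4$-uniform $n$-vertex hypergraph $H$ with $\cf(H)\leq k$. Then $c$-colourable graphs on $M$ vertices can be coloured with $O(M^\delta)$ colours in randomised polynomial time.
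\end{theorem}

For comparison, the exponents known for $c=3$ are close to $0.2$; see~\cite{KTY24}.

\paragraph{Linearly-ordered colourings}
The promise problem for LO colourings was proposed by Barto, Battistelli, and Berg~\cite{BBB21}. The algorithms that we are aware of treat LO $2$-colourable $3$-uniform hypergraphs~\cite{NZ23,LNR24,HMNZ24}, for which $\log_2n$ colours can be achieved~\cite{HMNZ24}. The argument for graphs does not apply directly, since a large colour class may become usable only after the small classes above it have been removed. We show that it is enough to guess roughly where those small classes lie.

\begin{theorem}\label{thm:lo}
Given positive integers $k,s$ and an LO $k$-colourable hypergraph $(V,E)$ with $n$ vertices and edges of any size, one can find an LO colouring with at most $2n/s+ks$ colours in time $(ks^2)^{ks}\cdot n^{O(s)}\cdot(|E|+1)$.
\end{theorem}

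For constant $s$, this time is polynomial when $k=O(\log n/\log\log n)$, quasi-polynomial when $k$ is polylogarithmic, and subexponential when $k=n^{o(1)}$. In~\cite{NVWZ25}, the CF and LO problems are proved hard simultaneously, by showing that it is hard to find a CF colouring under an LO promise. Theorem~\ref{thm:lo} shows that, under standard assumptions, Theorem~\ref{thm:main} has no such joint strengthening. Combining the two theorems with the folklore algorithm gives a separation.

\begin{corollary}\label{cor:separation}
Let $r$ be a sufficiently large even constant, let $\eps\in(0,1)$ be a constant, and let $k=\lfloor\sqrt{\log n}\rfloor$. Consider $k$-colourable $r$-uniform hypergraphs on $n$ vertices, with $n$ large. For NAE colourings and for LO colourings, a colouring with at most $\eps n$ colours can be found in polynomial time. For CF colourings, it is \NP-hard to find one with at most $(1-\eps)n$ colours.
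\end{corollary}

We end the introduction by sketching the proof of Theorem~\ref{thm:main} for $r=4$. It uses neither topology nor polymorphisms. We start with a binary constraint satisfaction instance and create many vertices for each constraint. Each vertex has a random table that translates assignments to its constraint into colours. The tables of two vertices share only $O(\log n)$ colours, as in the designs of Nisan and Wigderson~\cite{NW94}. So a colouring that puts \emph{any} two vertices in one class implicitly proposes a short list of local assignments, namely those under which the two vertices could have the same colour. Roughly speaking, two pairs whose lists contradict a constraint form an edge. A CF colouring that saves $\eps n$ colours then yields consistent lists for a constant fraction of the constraints, and these are decoded in the usual way. For larger $r$, several pairs cooperate in proposing a list, which allows $k$ to drop below $\log n$.

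\section{Preliminaries}\label{sec:prelims}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. It is convenient to forbid one way of colouring an edge at a time; colourings defined by such restrictions are studied, for example, in~\cite{CLZ15}.

\begin{definition}
A \emph{pattern} is a sequence of integers $\lambda=(\lambda_1,\dots,\lambda_t)$ with $\lambda_1\geq\dots\geq\lambda_t\geq2$. Let $r=\sum_i\lambda_i$. A colouring of an $r$-uniform hypergraph is \emph{$\lambda$-free} if no edge can be partitioned into monochromatic sets of sizes $\lambda_1,\dots,\lambda_t$, whose colours need not be distinct.
\end{definition}

Every CF colouring is $\lambda$-free. So is every colouring whose classes have size at most $\lambda_1-1$, and hence $\lceil n/(\lambda_1-1)\rceil$ colours always suffice for a $\lambda$-free colouring.

A \emph{$q$-CSP instance} $\Phi$, where $q\geq2$, consists of a set $W$ of variables, an alphabet $\Sigma$ with $|\Sigma|\geq2$, and constraints indexed by $[M]$. Each constraint $u$ has a \emph{scope}, which is a tuple of $q$ distinct variables, and a relation $R_u\subseteq\Sigma^q$. For an assignment $\alpha:W\to\Sigma$, we write $\alpha[u]\in\Sigma^q$ for its values on the scope of $u$, and say that $\alpha$ \emph{satisfies} $u$ if $\alpha[u]\in R_u$. The largest fraction of constraints satisfied by one assignment is denoted by $\val(\Phi)$. We use three known forms of the PCP theorem.

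\begin{theorem}\label{thm:pcp}
There are absolute constants $q_0\geq2$ and $C_0$ with the following property. A \textup{3-SAT} formula of sufficiently large size $N$ can be deterministically mapped to a $q$-CSP instance $\Phi$, such that $\val(\Phi)=1$ if the formula is satisfiable and $\val(\Phi)\leq(\log N)^{-q-1}$ otherwise, with any one of the following choices of parameters:
\begin{enumerate}[label=(\roman*)]
\item $q=q_0$ and $|\Sigma|\leq(\log N)^{C_0}$, in polynomial time~\textup{\cite{RS97,AS03,DFKRS11}};
\item $q=2$ and $|\Sigma|\leq2^{(\log N)^\gamma}$, in polynomial time, for any constant $\gamma>0$~\textup{\cite{MR10,DS14}};
\item $q=2$ and $|\Sigma|\leq(\log N)^{C_0}$, in time $N^{O(\log\log N)}$~\textup{\cite{AS98,ALMSS98,Raz98}}.
\end{enumerate}
\end{theorem}

Here is how these parameters arise. For (i), there is a constant $\beta>0$ such that every error $\rho\geq2^{-(\log N)^\beta}$ is achievable in polynomial time, with an absolute constant number of queries and an alphabet of size polynomial in $1/\rho$. Scopes can be padded with dummy variables. For (ii), the projection games of~\cite{MR10} have error $\rho=(\log N)^{-\gamma'}$ and alphabet size $\exp(\rho^{-O(1)})$, where we take $\gamma'>0$ small in terms of $\gamma$. Repeating them in parallel $j$ times gives error at most $(4\rho)^{j/4}$ by~\cite[Corollary~1.3]{DS14}, so a constant $j$ suffices. For (iii), one applies $O(\log\log N)$-fold parallel repetition to the basic PCP theorem. In all cases we may assume that $M\geq N$, by taking $N$ copies of each constraint.

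\section{Proofs of hardness}

\subsection{Equal colours imply short lists}

We first construct the tables. Fix positive integers $n,m,p,b,\sigma$ with $p,b\leq m<n$ and $\sigma\geq2$. We call the elements of $[n]$ vertices and the elements of $[\sigma]$ labels. Suppose that each vertex $x$ has a \emph{table} $T_x:[\sigma]\to[\kappa]$.

\begin{definition}\label{def:list}
A \emph{configuration} is a tuple $(X,Y_1,\dots,Y_b)$ of pairwise disjoint sets of vertices, of total size $m$, with $|X|=p$. Labels $a,a_1,\dots,a_b$ give the value $T_x(a)$ to each $x\in X$ and the value $T_y(a_j)$ to each $y\in Y_j$. The \emph{list} of the configuration is the set of those labels $a$ for which, for some $a_1,\dots,a_b$, every vertex of $X$ has the same value as some other vertex of the configuration.
\end{definition}

\begin{lemma}\label{lem:tables}
Let $\kappa=4m\lceil\sigma^{2(b+2)/p}\rceil$. In deterministic time $(\sigma n)^{O(m^3)}$ one can compute tables for which every configuration has a list of size at most $2m\log n$.
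\end{lemma}
\begin{proof}
Let $h=\lceil p/2\rceil$, and let $D$ be the least integer with $\sigma^D>n^{2m}$. Then $D-1\leq2m\log n$, so it suffices to ensure that no list contains $D$ labels.

Fix an order on the vertices of each configuration in which $X$ comes last. Given labels $a,a_1,\dots,a_b$, call $x\in X$ a \emph{repeat} if its value equals that of an earlier vertex. Suppose that every vertex of $X$ shares its value with another vertex. Then each non-repeat in $X$ is followed by a repeat with the same value, and distinct non-repeats have distinct values. So there are at least $h$ repeats.

A \emph{witness} consists of a configuration together with the following data for each $i\in[D]$:
\begin{itemize}
\item labels $a^i,a^i_1,\dots,a^i_b$, where $a^1,\dots,a^D$ are distinct;
\item a set of $h$ vertices of $X$ and, for each of them, an earlier vertex of the configuration.
\end{itemize}
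The witness \emph{holds} if, for every $i$, each of the $h$ chosen vertices has the same value as its earlier vertex under the labels $a^i,a^i_1,\dots,a^i_b$. By the previous paragraph, if some list contains $D$ labels then some witness holds. There are at most $(n(b+1))^m\leq n^{2m}$ configurations, and $\binom ph\leq4^h$. Hence the number of witnesses is at most
\[
Z=n^{2m}\,\sigma^{(b+1)D}\,(4m)^{hD}.
\]

Choose all table entries independently and uniformly from $[\kappa]$. Fix a witness, and expose the tables in the order of its configuration. Each of its $hD$ conditions requires an entry $T_x(a^i)$ to equal an entry of a table exposed earlier. These $hD$ entries $T_x(a^i)$ are distinct, because the labels $a^i$ are. So the witness holds with probability $\kappa^{-hD}$. Since $(4m/\kappa)^h\leq\sigma^{-(b+2)}$, the expected number of witnesses that hold is at most
\[
Z\kappa^{-hD}\leq n^{2m}\sigma^{-D}<1.
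\]

We derandomise by the method of conditional expectations~\cite{ES73}: fix the entries one at a time, keeping the conditional expectation below $1$. A witness is a conjunction of equalities between entries, so its conditional probability can be read off from the connected components of these equalities. Finally, $\sigma^D\leq\sigma n^{2m}$ and $D\leq2m\log n+1$ give $Z\leq(\sigma n)^{O(m^3)}$, which implies the bound on the running time.
\end{proof}

\subsection{From constraint satisfaction to colouring}

All our unconditional reductions are instances of the next theorem.

\begin{theorem}\label{thm:reduction}
Let $\lambda$ be a pattern with $t\geq q$ parts, sum $r$, and largest part $b$. Let $m=bt$, and let $1/\eps$ be a positive integer. Given a $q$-CSP instance $\Phi$ with $M$ constraints and alphabet $\Sigma$, one can construct an $r$-uniform hypergraph $H$ on
\[
n=\frac{2m}{\eps}\left(\frac{8q^2b^2M}{\eps}\right)^{b}
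\]
vertices, in deterministic time $(|\Sigma|^qn)^{O(m^3)}$, with the following properties.
\begin{enumerate}
\item If $\val(\Phi)=1$, then $\cf(H)\leq(64q^2b^2m/\eps)\cdot|\Sigma|^{8q^2b/t}$.
\item If $H$ has a $\lambda$-free colouring with at most $(1-\eps)n/(b-1)$ colours, then
\[
\val(\Phi)\geq\frac{\eps}{8b\,(2m\log n)^q}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Set
\[
\eta=\frac\eps b,\qquad K=\frac{8q^2b}{\eta},\qquad z=\frac{2t(MK)^{b-1}}{\eta},\qquad p=\left\lfloor\frac tq\right\rfloor,\qquad\sigma=|\Sigma|^q.
\]
The vertex set of $H$ is $[M]\times[K]\times[z]$, which has size $n$. A vertex $(u,\beta,i)$ has \emph{owner} $u$ and lies in \emph{band} $\beta$. The $z$ vertices with a given owner and band form a \emph{cell}. Identify $[\sigma]$ with $\Sigma^q$, and give the vertices the tables from Lemma~\ref{lem:tables}. Every assignment $\alpha:W\to\Sigma$ then defines a colouring $f_\alpha$ with at most $K\kappa$ colours, by
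\[
f_\alpha(x)=\bigl(\beta,\,T_x(\alpha[u])\bigr)\qquad\text{for }x=(u,\beta,i).
\]
A set $e$ of $r$ vertices is an edge of $H$ if there is a constraint $u$ such that, for \emph{every} assignment $\alpha$ satisfying $u$, some colour occurs exactly once on $e$ under $f_\alpha$. For fixed $e$ and $u$, this condition involves at most $q(r+1)$ variables. As $r\leq m$, the edges can be listed within the stated time.

\medskip\noindent\emph{Property 1.}
If $\alpha$ satisfies all constraints, then $f_\alpha$ is a CF colouring by the definition of the edges. Since $b+2\leq2b$ and $p\geq t/(2q)$, we have $\kappa\leq8m|\Sigma|^{8q^2b/t}$. This gives the stated bound on $K\kappa$.

\medskip\noindent\emph{Property 2.}
Let $f$ be a $\lambda$-free colouring with at most $(1-\eps)n/(b-1)$ colours. Split each colour class into sets of size $b$, called \emph{blocks}, and at most $b-1$ leftover vertices. At most $(1-\eps)n$ vertices are left over, so there are at least $\eta n$ blocks. Order the vertices of each block arbitrarily, and call the first one its \emph{leader}.

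Call a cell \emph{rich} if it contains at least $\eta z/2$ leaders. The other cells contain at most $\eta n/2$ leaders in total, so at least $\eta MK/2$ cells are rich. Call a constraint \emph{active} if it owns at least $\eta K/4$ rich cells. The other constraints own at most $\eta MK/4$ rich cells in total, so at least $\eta M/4$ constraints are active.

The \emph{type} of a block is the sequence of the cells of its $b$ vertices. A rich cell contains the leaders of at least $t(MK)^{b-1}$ blocks, and these blocks have at most $(MK)^{b-1}$ types. So we can fix a sequence of $t$ of them of the same type, which we call the \emph{bundle} of the cell. A bundle meets at most $b$ bands. We view it as a configuration: $X$ consists of the leaders of the first $p$ blocks, $Y_1$ of the other leaders, and $Y_j$ of the $j$-th vertices of all $t$ blocks, for $2\leq j\leq b$. Each of these sets lies in one cell, so $f_\alpha$ evaluates all the tables in it at the same label. Definition~\ref{def:list} therefore gives the following, for the bundle of a rich cell with owner $u$ and for any assignment $\alpha$.
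\begin{quote}
$(*)$ If $\alpha[u]$ is not in the list of the bundle, then the leader of one of its first $p$ blocks has a colour under $f_\alpha$ that no other vertex of the bundle has.
\end{quote}

Next we attach bundles to variables. For each variable $w$ that lies in the scope of an active constraint, fix one such constraint $u_w$. Choose one of the rich cells owned by $u_w$ uniformly at random, independently for different $w$. Let $\beta_w$ be the band of this cell and $B_w$ its bundle. The list of $B_w$ is a subset of $\Sigma^q$; let $L_w\subseteq\Sigma$ be its projection to the position of $w$ in the scope of $u_w$. By Lemma~\ref{lem:tables}, $|L_w|\leq2m\log n$.

Call an active constraint \emph{clean} if, for all distinct $w,w'$ in its scope, $B_{w'}$ does not meet the band $\beta_w$. The band $\beta_w$ is independent of $B_{w'}$ and is uniform on at least $\eta K/4=2q^2b$ values. So each ordered pair $(w,w')$ fails with probability at most $1/(2q^2)$, and each active constraint is clean with probability at least $1/2$. Fix an outcome with at least $\eta M/8$ clean constraints.

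We claim that if $u$ is clean and has scope $(w_1,\dots,w_q)$, then $R_u$ intersects $L_{w_1}\times\dots\times L_{w_q}$. Suppose not. Take the first $t-(q-1)p\geq p$ blocks of $B_{w_1}$, and the first $p$ blocks of each of $B_{w_2},\dots,B_{w_q}$. Since $u$ is clean, leaders from different bundles lie in different bands. Hence these $t$ blocks are distinct, and therefore disjoint. Shrink them to sizes $\lambda_1,\dots,\lambda_t$, keeping all the leaders, and let $e$ be the union of the resulting sets.

Let $\alpha$ be any assignment satisfying $u$. Then $\alpha(w_i)\notin L_{w_i}$ for some $i$, and so $\alpha[u_{w_i}]$ is not in the list of $B_{w_i}$. By $(*)$, there is a vertex $x\in e$ in band $\beta_{w_i}$ whose colour under $f_\alpha$ is unique within $B_{w_i}$. The vertices of $e$ from the other bundles lie outside this band, so their colours differ from that of $x$ in the first coordinate. Thus the colour of $x$ is unique in $e$. As $\alpha$ was arbitrary, $e$ is an edge of $H$. But $e$ is a disjoint union of $f$-monochromatic sets of sizes $\lambda_1,\dots,\lambda_t$, contradicting that $f$ is $\lambda$-free. This proves the claim.

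Finally, give each variable $w$ an independent uniform value from $L_w$, or an arbitrary value if $L_w$ is empty or undefined. By the claim, each clean constraint is satisfied with probability at least $(2m\log n)^{-q}$. Hence $\val(\Phi)\geq(\eta/8)(2m\log n)^{-q}$, as required.
\end{proof}

\subsection{Hardness of saving colours}

We now show that the trivial bound $\lceil n/(\lambda_1-1)\rceil$ is asymptotically the best achievable for every pattern with at least two parts. Patterns with one part describe NAE colourings, so they must be excluded.

\begin{theorem}\label{thm:patterns}
There is an absolute constant $C_1$ such that the following holds for every fixed pattern $\lambda$ with $t\geq2$ parts, sum $r$, and largest part $b$, and for all constants $\eps,\gamma\in(0,1)$. Given an $r$-uniform hypergraph on $n$ vertices, distinguishing whether it is CF $k$-colourable or has no $\lambda$-free colouring with at most $(1-\eps)n/(b-1)$ colours
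\begin{enumerate}[label=(\roman*)]
\item is \NP-hard for $k=(\log n)^{C_1b/t}$, provided that $t\geq q_0$;
\item is \NP-hard for $k=2^{(\log n)^\gamma}$;
\item is not in \PP{} for $k=(\log n)^{C_1b/t}$, unless $\NP\subseteq\DTIME(N^{O(\log\log N)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Decreasing $\eps$ strengthens the statement, so assume that $1/\eps$ is an integer. Apply Theorem~\ref{thm:reduction} to the instance from the corresponding part of Theorem~\ref{thm:pcp}, using $\gamma/2$ in place of $\gamma$ in part~(ii). Since $m$ is constant, the whole reduction takes polynomial time in (i) and (ii), and time $N^{O(\log\log N)}$ in (iii). In all cases $N\leq n\leq N^{O(\log\log N)}$.

If the formula is satisfiable, then $\cf(H)=O(|\Sigma|^{8q^2b/t})$. With $C_1=9q_0^2C_0$, this is at most the stated $k$ for large $N$. If the formula is unsatisfiable, then for large $N$
\[
\val(\Phi)\leq(\log N)^{-q-1}<\frac{\eps}{8b\,(2m\log n)^q},
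\]
because the right-hand side is $(\log N)^{-q-o(1)}$. So $H$ has no $\lambda$-free colouring with at most $(1-\eps)n/(b-1)$ colours.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:patterns} with $\lambda=(2,\dots,2)$ for even $r$, and with $\lambda=(3,2,\dots,2)$ for odd $r$. Every CF colouring is $\lambda$-free, and $1/(b-1)=\tau_r$. Moreover, $t=\lfloor r/2\rfloor\geq2$ and $b/t\leq9/r$. So we may take $C=9C_1$ and $r_0=2q_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
With $\eps=1/2$, the two cases of Theorem~\ref{thm:main} differ by a factor of more than $n/(4k)$. For the first statement, use part (i) with $r\geq\max(r_0,2C/\delta)$. For the second, use part (ii) with $\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
Again assume that $1/\eps$ is an integer. Apply Theorem~\ref{thm:reduction} to the instance from Theorem~\ref{thm:pcp}\,(iii), with $\lambda=(2,\dots,2)$ having $t=\lceil\log\log N\rceil$ parts. Then $r=m=2t$ and $N\leq n\leq N^{O(\log\log N)}$, and the reduction takes time $N^{O((\log\log N)^4)}$. Since $|\Sigma|^{1/t}=O(1)$, a satisfiable formula gives $\cf(H)=O(t)=O(\log\log n)$. The bound in Property~2 is still $(\log N)^{-2-o(1)}$, so an unsatisfiable formula gives $\cf(H)>(1-\eps)n$ for large $N$.
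\end{proof}

Theorem~\ref{thm:patterns} also covers the Block-NAE colourings of~\cite{NVWZ25}, which are the $(r-s,s)$-free colourings for $2\leq s\leq r/2$. Parts (ii) and (iii) show, under the stated promises and assumptions, that their trivial bound $\lceil n/(r-s-1)\rceil$ cannot be improved by a constant factor.

\subsection{A constant number of promised colours}

The next reduction samples random tuples of vertices, in the spirit of the randomised graph products of Berman and Schnitger~\cite{BS92}.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $h=\lceil3/\eps\rceil$, $d=\lceil(2h+1)/\delta\rceil$, and $k=c^d$. Let $G=(W,F)$ be a $c$-colourable graph on $M$ vertices, with $M$ large. It suffices to find an independent set of size at least $M^{1-\delta}$ with probability at least $1/2$. Indeed, success can be checked, and repeatedly removing such sets colours $G$ with $O(M^\delta)$ colours.

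We build a hypergraph $H$ on $n=M^h$ vertices. Give each vertex $x$ coordinates $x_1,\dots,x_d\in W$, all independent and uniform. Four distinct vertices form an edge if they can be named $x,x',y,y'$ so that, for some $j\in[d]$,
\[
x_jx'_j\in F\qquad\text{and}\qquad y_j=y'_j.
\]
Let $g$ be a proper $c$-colouring of $G$, and colour each $x$ by $(g(x_1),\dots,g(x_d))$. In an edge as above we have $g(x_j)\neq g(x'_j)$, and at least one of these two values differs from $g(y_j)=g(y'_j)$. The corresponding vertex is uniquely coloured. So $\cf(H)\leq k$, whatever the random choices.

Let $T=dM^2$. For a sequence $P$ of $T$ ordered pairs consisting of $2T$ distinct vertices, put
\[
\Gamma_j(P)=\{(x_j,y_j)\mid(x,y)\in P\}\subseteq W^2.
\]
We claim that, with probability at least $1/2$, every such $P$ has some $j$ with $|\Gamma_j(P)|>M^{2-\delta}$. Fix $P$ and sets $\Gamma_1,\dots,\Gamma_d\subseteq W^2$ of size at most $M^{2-\delta}$. The probability that $\Gamma_j(P)\subseteq\Gamma_j$ for all $j$ is at most $M^{-\delta dT}$. There are at most $n^{2T}$ choices of $P$ and at most $2^{dM^2}=2^T$ choices of the sets. So the failure probability is at most $(2M^{2h-\delta d})^T\leq(2/M)^T$, which proves the claim.

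Now run the assumed algorithm on $H$. A colour class of size $s$ contains at least $(s-1)/2$ disjoint pairs. So the colouring has at least $n^\eps/2\geq M^3/2\geq T$ disjoint monochromatic pairs. Let $P$ consist of $T$ of them, each ordered arbitrarily. If the event in the claim holds, we can find $j\in[d]$ and $w\in W$ for which
\[
I=\{v\in W\mid(v,w)\in\Gamma_j(P)\}
\]
has more than $M^{1-\delta}$ elements. Suppose that $v,v'\in I$ are adjacent in $G$. Then there are distinct pairs $(x,y),(x',y')\in P$ with $x_j=v$, $x'_j=v'$, and $y_j=y'_j=w$. These four vertices form an edge of $H$ in which no colour is unique, a contradiction. Hence $I$ is independent.
\end{proof}

\section{Saving colours in linearly-ordered colourings}

As in earlier algorithms for LO colourings~\cite{NZ23}, we construct the colour classes one at a time. Let $(V,E)$ be a hypergraph and let $U\subseteq V$. Call $S\subseteq U$ \emph{scattered in $U$} if no edge contained in $U$ has two vertices in $S$. Singletons are scattered, and so are subsets of scattered sets. To \emph{peel} a scattered set is to remove it from $U$ and give it a new colour, smaller than all colours used so far.

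Any sequence of peelings that takes $U=V$ to $U=\varnothing$ gives an LO colouring. Indeed, when an edge is first met by a peeled set, the edge is still contained in $U$. So exactly one of its vertices receives its largest colour.

\begin{proof}[Proof of Theorem~\ref{thm:lo}]
Partition $V$ arbitrarily into $ks^2$ parts, each of size at most $n/(ks^2)+1$. A \emph{guess} names $s$ of the parts for each $j\in[k]$, so there are at most $(ks^2)^{ks}$ guesses. For each guess, start with $U=V$ and perform the following round for $j=1,\dots,k$.
\begin{enumerate}
\item While some set of size $s$ is scattered in $U$, peel the lexicographically first one.
\item Peel, one at a time, all vertices of $U$ that lie in the $s$ parts named for $j$.
\end{enumerate}
We output any run that ends with $U=\varnothing$. Over all rounds, Step~1 uses at most $n/s$ colours, and Step~2 uses at most $ks\bigl(n/(ks^2)+1\bigr)=n/s+ks$ colours. Each run takes time $n^{O(s)}(|E|+1)$.

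It remains to show that some run ends with $U=\varnothing$. Let $V_1,\dots,V_k$ be the classes of an LO $k$-colouring, from the largest colour to the smallest. We choose the guess round by round, so that after round $j$ the set $U$ is disjoint from $V_1\cup\dots\cup V_j$. Suppose that this holds after round $j-1$. During round $j$, if an edge contained in $U$ meets $V_j$, then $V_j$ is the class of its largest colour, so it meets $V_j$ exactly once. Thus $V_j\cap U$ is scattered in $U$, and so $|V_j\cap U|<s$ when Step~1 stops. The set $U$ at that moment depends only on the parts named for earlier rounds. We may therefore name for $j$ some $s$ parts that cover $V_j\cap U$, and Step~2 then removes the rest of $V_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
For NAE and LO colourings, use the algorithm from Section~\ref{sec:intro} and Theorem~\ref{thm:lo}, respectively, with $s=\lceil3/\eps\rceil$. For CF colourings, use Theorem~\ref{thm:main}\,(i) with $r\geq\max(r_0,2C)$.
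\end{proof}

Two questions remain. The first is whether Theorem~\ref{thm:main}\,(i) holds with $r_0=4$; by Theorem~\ref{thm:reduction}, this would follow from Theorem~\ref{thm:pcp}\,(i) with $q_0=2$. The second is whether saving $\eps n$ colours is \NP-hard for some constants $k$ and $r$.

\end{document}
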